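\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Counting a hidden finite set:\\ short proofs of the infill and outfill theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a set that cannot be listed has to be inferred from samples. Cheng, Eck and Crawford described how the standard estimators behave when a fixed set is sampled repeatedly (``infill'') and when the set grows with the sample (``outfill''). We give short, self-contained proofs of their results. Their capture-recapture theorem, which has the longest proof and also depends on Chapman's moment calculations, is proved in full from one telescoping identity and elementary inequalities. The argument needs no Stirling formula, series expansion or normal approximation, and its conclusion is stronger. We also shorten the proofs of their other five theorems. Three clauses of those theorems are false as printed, and we prove corrected versions.
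\end{abstract}

\section{Introduction}

Ecologists, epidemiologists and military analysts all need to count populations that they see only in part. They may use serial numbers \citep{goodman}, reported social ties \citep{killworth}, known inclusion probabilities \citep{ht}, or the overlap of two samples \citep{chapman}. Cheng, Eck and Crawford \citep{cec} placed these methods in one framework and showed that their large-sample behavior depends on how the data are assumed to grow. They single out no one statement as their main theorem: the classification consists of six theorems proved in their appendix, and a seventh, on binomial counts, quoted from \citep{bd,ff}. We take the capture-recapture theorem, their Theorem 5.1, as the principal result, and prove the other five as well. We keep the theorem numbers of their arXiv version and do not revisit the quoted Theorem 4.1.

The existing proof of the capture-recapture theorem has two parts. The biases and variances are taken from Chapman \citep{chapman}, whose analysis uses inverse factorial series; see \citep{zult} for a recent account and \citep{seber,wittes} for variance estimation. Inconsistency is then proved in \citep{cec} by applying Stirling's formula to a ratio of nine factorials, differentiating its logarithm twice, and adapting the calculation to a second estimator. This second part can be replaced by the delta method and the central limit theorem for the hypergeometric law. That theorem needs a proof of its own, for instance by Stirling's formula or by a representation as a sum of independent indicators \citep{vm}, and it gives no upper bounds on the moments.

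In this paper, we replace both parts by Lemma \ref{lem:tail}, which sums the error of Chapman's estimator over any upper tail of the recapture count. Its first case is the bias. A weighted sum of its cases bounds the mean squared error. The Cauchy-Schwarz inequality then bounds the point probabilities, which gives inconsistency and the variance lower bounds for both estimators at once. The lemma and the proof of Theorem \ref{thm:crc} can be read independently of the other models. For the two network estimators, we center the ratio exactly before taking limits, so that one application of Slutsky's theorem replaces the chains of expansions in \citep{cec}.

The devices are classical. Closed-form tail sums of this kind go back to de Moivre \citep{dz}, and summation by parts against them is basic to Stein's method \citep{stein}. The first case of Lemma \ref{lem:tail} is Chapman's bias formula, and the sum in \eqref{eq:mse} is the mean of the variance estimator of Seber and Wittes \citep{seber,wittes}. Our bound on point probabilities is a discrete form of the familiar bound on a density by its Fisher information. For the other models we use the gaps between serial numbers \citep{goodman}, the usual centering of a ratio estimator \citep{cochran}, and the Hansen-Hurwitz form of a weighted total \citep{hh}. Our contribution is their arrangement into short proofs, together with the corrections.

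\section{Setting and notation}

\subsection{Hidden sets and asymptotic regimes}

Let $U$ be a finite set of unknown size $N$. Following \citep{cec}, we consider three kinds of sequences of experiments, and suppress the index of the sequence. In the \emph{finite-population} regime, $U$ is fixed and the sample grows to include every eligible unit. In the \emph{infill} regime, one fixed experiment is repeated independently $k\to\infty$ times and, unless we say otherwise, the $k$ estimates are averaged. In the \emph{outfill} regime, the experiment is performed once, $N\to\infty$, and the sampling fractions converge to limits in $(0,1)$.

\subsection{Properties of estimators}

The bias of $\wh N$ is $\E\wh N-N$ and its mean squared error (MSE) is $\E(\wh N-N)^2$. As in \citep{cec}, consistency refers to absolute error: it means that $\wh N-N\to0$ in probability. We write $\Omega(\cdot)$ for a lower bound up to a positive constant, and $\Theta(\cdot)$ for matching upper and lower bounds.

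A ratio estimator is undefined when its denominator vanishes. Statements about it are conditional on a positive denominator, as in Theorem 4.3 of \citep{cec}, and undefined replicates are discarded under infill. Every one-experiment estimator $\wh N$ below then takes finitely many finite values. The average $\overline N_k$ of $k$ independent copies therefore has the same bias as $\wh N$, and
\begin{equation}
\overline N_k\xrightarrow{P}\E\wh N,\qquad
\E(\overline N_k-N)^2=(\E\wh N-N)^2+\Var(\wh N)/k.
\label{eq:infill}
\end{equation}
So under infill the MSE is always $O(1)$, and the average is consistent exactly when $\wh N$ is unbiased. Only the bias needs to be found.

\section{Ordered sets: serial numbers}

In the German tank problem, $U=\{1,\ldots,N\}$ and we observe a uniformly chosen subset $X_{(1)}<\cdots<X_{(n)}$, with $n\ge2$. The estimators are
\begin{align*}
\wh N_{MLE}&=X_{(n)}, & \wh N_G&=\frac{n+1}{n}X_{(n)}-1,\\
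\wh N_2&=X_{(n)}+\frac{X_{(n)}-X_{(1)}}{n-1}-1, & \wh N_3&=\frac{n+1}{n-1}\left(X_{(n)}-X_{(1)}\right)-1.
\end{align*}
Here $\wh N_G$ and $\wh N_3$ are Goodman's minimum-variance unbiased estimators for a known and an unknown first label \citep{goodman}; shifting the labels leaves $\wh N_3$ unchanged. Under infill, $\wh N_{MLE}$ is the largest label in all $k$ samples. Under outfill, $n/N\to c$.

\begin{theorem}\label{thm:tank}
All four estimators are consistent in the finite-population and infill regimes. Under outfill, all four are inconsistent with MSE $\Theta(1)$, so knowledge of the first label does not affect the rate. The estimators $\wh N_G,\wh N_2,\wh N_3$ are unbiased, and the bias of $\wh N_{MLE}$ tends to $-(1-c)/c$ under outfill.
\end{theorem}

The last clause corrects \citep{cec}, where $\wh N_{MLE}$ is included among the asymptotically unbiased estimators.

\section{Bernoulli trials}
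\setcounter{theorem}{1}

\subsection{Network scale-up estimators}

Join each pair of units by an edge independently with a fixed probability $\pi\in(0,1)$. Let $d_i^S$ be the number of neighbors of unit $i$ in a set $S$. The sample is chosen independently of the graph.

\subsubsection{A sample from outside the hidden set}

Suppose $U$ lies in a population $V$ of known size $M$, and $s$ is a uniform sample of $n\ge1$ units from $V\setminus U$. The estimator of \citep{killworth} is
\[
\wh N_{NS}=M\,\frac{\sum_{i\in s}d_i^U}{\sum_{i\in s}d_i^V}.
\]
The finite-population regime ends with $s=V\setminus U$. Under outfill, $N/M\to c_1$ and $n/(M-N)\to c_2$.

\begin{theorem}\label{thm:ns1}
The bias of $\wh N_{NS}$ is at least $N/(M-1)$, with equality if and only if $n=1$. The estimator is inconsistent in the finite-population regime, and its infill limit exceeds $N$. Under outfill, its bias tends to $c_1$, its variance is $O(1)$, and
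\[
\wh N_{NS}-N\xrightarrow{L}\mathcal N\left(c_1,\ \frac{1-\pi}{\pi}\cdot\frac{c_1(1+c_1c_2)}{c_2}\right).
\]
\end{theorem}

In \citep{cec} the bias is said to equal $N/(M-1)$ for every $n$. The argument there overlooks the dependence between degrees caused by edges inside $s$. For $M=3$, $N=1$, $n=2$ and $\pi=1/2$, listing the seven nonempty graphs gives bias $11/14$ rather than $1/2$.

\subsubsection{A sample from inside the hidden set}

Now let $s$ be a uniform sample of $n\ge2$ units from $U$, with $n/N\to c$ under outfill, and put
\[
\wh N_{in}=n\,\frac{\sum_{i\in s}d_i^U}{\sum_{i\in s}d_i^s}.
\]

\begin{theorem}\label{thm:ns2}
The estimator $\wh N_{in}$ is consistent in the finite-population regime. If $n<N$ and $n(1-\pi)^{n(n-1)/2}<1$, it is positively biased and hence inconsistent under infill. Under outfill, its bias tends to $(1-c)/c$, its variance is $O(1)$, and
\[
\wh N_{in}-N\xrightarrow{L}\mathcal N\left(\frac{1-c}{c},\ \frac{1-\pi}{\pi}\cdot\frac{(1-c)(2-c)}{c^2}\right).
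\]
\end{theorem}

Positive bias is asserted in \citep{cec} without a condition, but the result cited there \citep{ckc} assumes a sufficiently large sample. Some condition is necessary, because for $n=2$ the bias is $(N-2)(2\pi-1)$. The limiting variances in Theorems \ref{thm:ns1} and \ref{thm:ns2} are bounded, but not identified, in \citep{cec}.

\subsection{Unequal inclusion probabilities}

The Horvitz-Thompson estimator \citep{ht} is $\wh N_{HT}=\sum_{i\in s}1/\P(i\in s)$. In the finite-population regime every inclusion probability tends to one. For the other regimes, \citep{cec} divides $U$ into $H$ clusters of sizes $N_1,\ldots,N_H>n$. Each of $n$ draws picks a cluster uniformly and independently, and then a new unit uniformly from it. A unit in cluster $h$ is included with probability $n/(HN_h)$, so
\begin{equation}
\wh N_{HT}=\frac Hn\sum_{l=1}^n Z_l,
\label{eq:ht}
\end{equation}
where $Z_l$ is the size of the $l$th cluster drawn. Under outfill, a fixed list of clusters is replicated more and more times, $H$ counts all the copies, and $n/N\to c$. A cluster may now be drawn more often than it has units. As in the proof in \citep{cec}, the cluster draws remain independent and the estimator is \eqref{eq:ht}. Let $\kappa^2=\Var(Z_1)/(\E Z_1)^2$, which replication does not change.

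\begin{theorem}\label{thm:ht}
The estimator $\wh N_{HT}$ is consistent in the finite-population regime, and its MSE tends to zero under infill. Under outfill, it is unbiased with variance $O(N)$, and $(\wh N_{HT}-N)/\sqrt N\xrightarrow{L}\mathcal N(0,\kappa^2/c)$.
\end{theorem}

\section{Unordered sets: overlapping samples}

\subsection{Two-sample capture-recapture}

Let $N\ge2$. Draw independent uniform subsets of $U$ of sizes $n_1,n_2\ge1$, and let $m$ be the size of their intersection. Then
\[
p_j:=\P(m=j)=\binom{n_1}{j}\binom{N-n_1}{n_2-j}\bigg/\binom{N}{n_2}.
\]
The Lincoln-Petersen and Chapman estimators are
\[
\wh N_L=\frac{n_1n_2}{m},\qquad \wh N_C=\frac{(n_1+1)(n_2+1)}{m+1}-1.
\]
The finite-population regime ends with $n_2=N$. Under outfill, $n_i/N\to c_i$ for $i=1,2$. Write $\theta=(1-n_1/N)(1-n_2/N)$ for the probability that both samples miss a given unit.

\begin{theorem}\label{thm:crc}
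Both estimators are consistent in the finite-population regime.

Under infill, both have MSE $O(1)$. The bias of $\wh N_L$ is positive whenever $\theta>2Np_0$, in particular when $n_1,n_2<N<n_1+n_2$. The bias of $\wh N_C$ is negative if $n_1+n_2<N$ and zero otherwise, and it is less than one in absolute value if $n_1n_2/N>\log N$.

Under outfill, $\wh N_L$ has bias at least $(1-c_1)(1-c_2)-o(1)$ and variance $\Omega(N)$, while $\wh N_C$ has bias $o(1)$ and variance $\Theta(N)$. Both are inconsistent: for every fixed $\varepsilon>0$,
\[
\P(|\wh N_L-N|\le\varepsilon)=O(N^{-1/2}),\qquad \P(|\wh N_C-N|\le\varepsilon)=O(N^{-1/2}).
\]
\end{theorem}

In \citep{cec} the last two probabilities are shown to tend to zero for some $\varepsilon$, and only when $n_i=c_iN$ exactly. The bound on the bias of $\wh N_C$ is stated there with the additional hypothesis $n_1+n_2+1<N/2$.

\subsection{The multiplier method}

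Here the first sample is a fixed subset of known size $n_1$, only the second is random, and $\wh N_{MBM}=n_1n_2/m$.

\begin{theorem}\label{thm:mbm}
The estimator $\wh N_{MBM}$ is consistent in the finite-population regime. Under infill, it has MSE $O(1)$ and is inconsistent whenever $\theta>2Np_0$. Under outfill, it has MSE $\Omega(N)$, and $\P(|\wh N_{MBM}-N|\le\varepsilon)=O(N^{-1/2})$ for every fixed $\varepsilon>0$.
\end{theorem}

The infill condition is not written in \citep{cec}. It holds whenever neither sample is all of $U$ and the estimator is always defined. When $m=0$ is possible, the claim depends on a convention that \citep{cec} leaves open. If those replicates count as $+\infty$, the average is eventually infinite, so it is inconsistent. If they are discarded, a restriction is needed: for $(N,n_1,n_2)=(5,2,3)$ the conditional mean is exactly $5$.

\section{Discussion}

Each proof starts from an exact expression for the estimation error and takes limits only at the end. Table \ref{tab:summary} lists these expressions and the rates they give. The three corrections, in Theorems \ref{thm:tank}, \ref{thm:ns1} and \ref{thm:ns2}, all concern biases. They leave the outfill MSE rates found in \citep{cec} unchanged.

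\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Problem & Form of the error & Outfill MSE\\
\midrule
German tank & Linear in the two end gaps & $\Theta(1)$\\
Network scale-up & Constant plus a ratio with centered numerator & $\Theta(1)$\\
Horvitz-Thompson & Centered i.i.d.\ sum & $O(N)$\\
Chapman & Telescopes against the law of $m$ & $\Theta(N)$\\
Lincoln-Petersen, multiplier & Centered term plus a nonnegative term & $\Omega(N)$\\
\bottomrule
\end{tabular}
\caption{The representation used in each proof.}
\label{tab:summary}
\end{table}

\appendix

\section{A tail identity for the recapture count}

Put $d=N-n_1-n_2$, so that $d+m\in[0,N]$ counts the units missed by both samples. Let $\Delta=N-\wh N_C$.

\begin{lemma}\label{lem:tail}
For every integer $j\ge0$,
\[
\E\left[\Delta\,\ind{m\ge j}\right]=(d+j)\,p_j.
\]
\end{lemma}

\begin{proof}
Expanding the definition of $\wh N_C$, and comparing adjacent binomial coefficients in $p_i$, gives
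\[
\Delta=d+m-\frac{(n_1-m)(n_2-m)}{m+1},\qquad
\frac{(n_1-i)(n_2-i)}{i+1}\,p_i=(d+i+1)\,p_{i+1}\quad(i\ge0).
\]
Hence $\E[\Delta\,\ind{m=i}]=(d+i)p_i-(d+i+1)p_{i+1}$. Sum over $i\ge j$.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:tank}]
Let $g_0,\ldots,g_n$ count the unsampled labels before, between and after the sampled ones. This vector is uniform over all nonnegative integer vectors with sum $N-n$. So the gaps have a common law, with mean $\gamma=(N-n)/(n+1)$. Put $x=\gamma-g_n$ and $y=\gamma-g_0$. Substituting $X_{(n)}=N-g_n$ and $X_{(1)}=g_0+1$ shows that the errors of $\wh N_{MLE},\wh N_G,\wh N_2,\wh N_3$ are, respectively,
\[
-g_n,\qquad \frac{n+1}{n}\,x,\qquad \frac{nx+y}{n-1},\qquad \frac{n+1}{n-1}\,(x+y).
\]
They vanish when $n=N$, and their means are $-\gamma,0,0,0$. Infill consistency follows from \eqref{eq:infill} for the last three. It holds for the first because all $k$ samples miss $N$ with probability $(1-n/N)^k$.

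Under outfill, $\gamma\to(1-c)/c>0$. The event $g_n\ge j$ means that the top $j$ labels are missed, which has probability at most $(1-n/N)^j$. Thus $\E g_n^2$, and with it each MSE, is bounded. The first error is at most $-1$ with probability $1-n/N\to1-c$. The others are at least $\gamma$ when $1$ and $N$ are both sampled, which has probability tending to $c^2$. This gives inconsistency and the lower bounds on the MSE.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ns1} and \ref{thm:ns2}]
By symmetry we may fix $s$. Let $C$ count the edges inside $s$, and $B$ the edges from $s$ to the rest of the set from which $s$ is drawn. For Theorem \ref{thm:ns1}, let $A$ count the edges from $s$ to $U$, and put $D=A+B+2C$. The counts $A,B,C$ are independent binomials with success probability $\pi$. There are $nN$ trials for $A$ and $\binom n2$ for $C$. For $B$ there are $n(M-N-n)$ in the first model and $n(N-n)$ in the second. In this notation,
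\[
\wh N_{NS}=\frac{MA}{D},\qquad \wh N_{in}=n+\frac{nB}{2C}.
\]

\emph{Outfill.} Each error is exactly $\rho+W/T$, where
\begin{align*}
\rho&=\frac{N}{M-1}, & W&=\frac{(1-\rho)A-\rho B-2\rho C}{n}, & T&=\frac{D}{nM} &&\text{for }\wh N_{NS},\\
\rho&=\frac{N-n}{n-1}, & W&=\frac{B-2\rho C}{n}, & T&=\frac{2C}{n^2} &&\text{for }\wh N_{in}.
\end{align*}
In both cases $\E W=0$, $\E T\to\pi$, and each number of trials is asymptotic to a positive multiple of $n^2$. Hence $T\xrightarrow{P}\pi$, and the binomial central limit theorem gives $W\xrightarrow{L}\mathcal N(0,\lim\Var W)$. The two values of $\Var(W)/\{\pi(1-\pi)\}$ are
\begin{align*}
\frac{(1-\rho)^2N+\rho^2(M-N-n)+2\rho^2(n-1)}{n}&\to\frac{c_1(1+c_1c_2)}{c_2},\\
\frac{N-n+2\rho^2(n-1)}{n}&\to\frac{(1-c)(2-c)}{c^2}.
\end{align*}
Slutsky's theorem gives both normal limits, since $\P(T>0)\to1$.

For the moments, note that $(W/T)^2\le4W^2/\pi^2$ when $T\ge\pi/2$. For large $n$, the event $T<\pi/2$ forces one of the counts below two thirds of its mean. For a count with $\ell$ trials this has probability at most $e^{-2\ell\pi^2/9}$ by Hoeffding's inequality \citep{hoeffding}, whereas both errors are $O(n^3)$ whenever they are defined. So the MSEs are bounded. The errors are therefore uniformly integrable, and the biases tend to $\lim\rho$.

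\emph{Finite population.} If $s=U$, then $B=0$ and $\wh N_{in}=N$. If $s=V\setminus U$, then $\wh N_{NS}=M\ne N$ on the event $\{A>0,\ C=0\}$, which has a fixed positive probability.

\emph{Bias and infill.} By independence and Jensen's inequality,
\[
\E(\wh N_{in}\mid C>0)\ge n+\frac{n\,\E B}{2\,\E(C\mid C>0)}=N+\rho\left\{1-n(1-\pi)^{n(n-1)/2}\right\}.
\]
When $n=2$ and $C>0$ we have $\wh N_{in}=2+B$, which gives the bias stated after Theorem \ref{thm:ns2}.

For $\wh N_{NS}$, write $D=\sum_e w_e\xi_e$. Here $e$ runs over the pairs that meet $s$, $\xi_e$ indicates an edge, and $w_e=|e\cap s|\in\{1,2\}$, so that $\sum_e w_e=n(M-1)$. The mean $\E(\xi_e/D\mid D>0)$ depends only on $w_e$; call it $q_{w_e}$. Suppose $w_e=1$ and $w_f=2$, and let $D'=D-\xi_e-2\xi_f$. Only outcomes with $\xi_e\ne\xi_f$ contribute to $q_1-q_2$, so
\[
(q_1-q_2)\,\P(D>0)=\pi(1-\pi)\,\E\left(\frac1{D'+1}-\frac1{D'+2}\right)>0.
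\]
Thus $1=\sum_e w_eq_{w_e}\le n(M-1)q_1$, with equality exactly when no pair has weight two, that is, when $n=1$. It follows that
\[
\E(\wh N_{NS}\mid D>0)=MnNq_1\ge N+\frac{N}{M-1},
\]
with the same case of equality. The infill claims follow from \eqref{eq:infill}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ht}]
If all inclusion probabilities tend to one, then $\P(s=U)\to1$, and the value of the estimator on this event tends to $N$. In the cluster design $H\,\E Z_1=N$, so by \eqref{eq:ht} the ratio $\wh N_{HT}/N$ is the average of the $n$ i.i.d.\ variables $Z_l/\E Z_1$. Their law is fixed, with mean $1$ and variance $\kappa^2$. Hence $\wh N_{HT}$ is unbiased with variance $\kappa^2N^2/n$. Apply \eqref{eq:infill} under infill and the central limit theorem under outfill.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crc}]
If $n_2=N$, then $m=n_1$ and both estimators equal $N$. By \eqref{eq:infill}, it remains to treat the two biases and the outfill claims. Put $K=(n_1+1)(n_2+1)$. We use the hypergeometric mean and variance, and the bound on $p_0$ obtained by drawing the second sample one unit at a time:
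\[
\mu:=\E m=\frac{n_1n_2}{N},\qquad \Var m=\frac{N}{N-1}\,\mu\theta,\qquad p_0\le\left(1-\frac{n_1}{N}\right)^{n_2}\le e^{-\mu}.
\]
Under outfill, $K=\Theta(N^2)$, $\theta\to(1-c_1)(1-c_2)>0$ and $Np_0\to0$.

1) \emph{Bias of $\wh N_C$.} Lemma \ref{lem:tail} with $j=0$ gives $\E\Delta=dp_0\in[0,Ne^{-\mu}]$. This is positive exactly when $d>0$, is less than one when $\mu>\log N$, and tends to zero under outfill.

2) \emph{Bias of $\wh N_L$.} For $0<m\le N$,
\[
\mu(\wh N_L-N)=N(\mu-m)+\frac Nm(m-\mu)^2\ge N(\mu-m)+(m-\mu)^2.
\]
The right side has unconditional mean $\Var m\ge\mu\theta$, and its value at $m=0$ is at most $2N\mu$. Therefore $\E[(\wh N_L-N)\ind{m>0}]\ge\theta-2Np_0$. When this bound is positive it also bounds the conditional bias, which proves the claims for both regimes.

3) \emph{MSE of $\wh N_C$ under outfill.} Let $R=\E\Delta^2$, and write
\[
\Delta=N+1-\frac{K}{m+1}=(N+1-K)+\sum_{j\ge1}\frac{K}{j(j+1)}\,\ind{m\ge j}.
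\]
Multiply by $\Delta$, take expectations and apply Lemma \ref{lem:tail}. For large $N$ the term $(N+1-K)\E\Delta$ is at most zero, so
\begin{equation}
R\le\sum_{j\ge1}\frac{K(d+j)}{j(j+1)}\,p_j
\le\frac{2N}{K}\,\E\left[\left(\frac{K}{m+1}\right)^2\right]
\le\frac{2N}{K}\left\{(N+1)^2+R\right\}.
\label{eq:mse}
\end{equation}
The second inequality uses $(d+j)p_j\le Np_j$ and $j+1\le2j$. The third uses $K/(m+1)=N+1-\Delta$ and $\E\Delta\ge0$. Since $2N/K=O(1/N)$, we obtain $\Var\wh N_C\le R=O(N)$.

4) \emph{Inconsistency and variance lower bounds under outfill.} Lemma \ref{lem:tail} and the Cauchy-Schwarz inequality give $(d+j)p_j\le\sqrt R$. So $p_j=O(N^{-1/2})$ uniformly over $j$ with $d+j\ge\theta N/2$. Because $d+\mu=\theta N$, every other $j$ satisfies $\mu-j>\theta N/2$, and Chebyshev's inequality bounds their total probability by $O(1/N)$. Thus $\max_jp_j=O(N^{-1/2})$, and this remains true after conditioning on $m>0$.

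When $m$ increases from $j$ to $j+1\le\min(n_1,n_2)$, the estimator $\wh N_C$ falls by $K/\{(j+1)(j+2)\}\ge1$, and, for $j\ge1$, $\wh N_L$ falls by $n_1n_2/\{j(j+1)\}\ge1$. So at most $2r+1$ values of $m$ put either estimator in a given interval of length $2r$. Hence there is a constant $\lambda$ such that, for large $N$ and for $\wh N=\wh N_L$ or $\wh N_C$,
\[
\P(|\wh N-x|\le r)\le\frac{\lambda(2r+1)}{\sqrt N}\qquad\text{for all }x\in\mathbb R,\ r\ge0.
\]
Taking $x=N$ and $r=\varepsilon$ proves the last claim of the theorem. Taking $x=\E\wh N$ and $r=2(\Var\wh N)^{1/2}$ makes the left side at least $3/4$ by Chebyshev's inequality, so $\Var\wh N=\Omega(N)$.
\end{proof}

The outfill conclusions for $\wh N_L$ do not depend on our convention at $m=0$. Suppose it is given any nonnegative value there instead. Then its bias is at least $\theta-3Np_0$, its variance is at least $1-p_0$ times the conditional variance, and each probability changes by at most $p_0$.

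\begin{proof}[Proof of Theorem \ref{thm:mbm}]
Fixing the first sample does not change the law of $m$, so $\wh N_{MBM}$ has the law of $\wh N_L$. Apply Theorem \ref{thm:crc} and \eqref{eq:infill}.
\end{proof}

\end{document}
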